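# The least cost of rejection sampling from a Markov chain

Claude

*Autonomous unpublished manuscript*

## Summary

With independent candidates, rejection sampling uses $C$ candidates per draw, where $C$ is the supremum of the ratio of the target and candidate densities. We find what replaces $C$ when the candidates come from an arbitrary positive Harris recurrent Markov chain. It is the larger of two suprema. The first accounts for singular dependence, such as repeated values or shared coordinates, and the second for the clustering of visits to rare sets. When this cost is finite, a sequential rule attains it asymptotically and returns an exactly independent sample from the target. No rule does better, even if it may look ahead and make finitely many errors. If the error probability need only tend to zero, the least cost is the first supremum alone. It follows that such a chain yields independent draws from its stationary law at a positive rate if and only if its conductance is positive. For every nonsingular $d$-variate normal target, a draw asymptotically costs $d$ coordinate updates of the systematic-scan Gibbs sampler and $d(1+1/2+\dots+1/d)$ updates of the random-scan sampler. The optimal rules depend on the transition law, and cost counts only steps of the chain.

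*Some key words:* Accept-reject; Conductance; Extremal index; Gibbs sampler; Perfect simulation; Regeneration; Soft local time.

## 1. Introduction

A rejection sampler converts independent candidates from a distribution $G$ into independent draws from a target $F$. On average it uses $C=\sup_A F(A)/G(A)$ candidates per draw, and no other stopping rule uses fewer (Letac, 1975). Caffo et al. (2002) replaced $C$ by an empirical supremum and judged the output $\{\tilde Y_i\}$ by coupling it with an ideal independent sample $\{Y_i\}$. They considered two standards. The stronger, which they established for discrete targets, is that $\tilde Y_i\ne Y_i$ only finitely often. The weaker is that $\mathrm{pr}(\tilde Y_i\ne Y_i)\to0$.

Their analysis requires independent candidates, but often the only good candidates available are the iterates of a Gibbs or Metropolis sampler. Thinning these at a fixed lag generally leaves some dependence, and thinning at a growing lag makes the cost per draw diverge. A rejection sampler can do more than thin, since it may inspect the candidates before choosing among them. We therefore ask how many independent draws a Markov chain run contains, under each of the two standards.

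We answer this for every positive Harris recurrent chain on a standard Borel space and every target, assuming no transition densities, reversibility or rate of mixing. Under the weaker standard the least number of steps per draw is a constant $D$, the value of a packing problem. Under the stronger standard it is

$$C^*=\max(D,H),$$

where $H$ is the limiting worst case, over rare sets, of target probability multiplied by waiting time. When $C^*$ is finite it can be attained with no errors at all. For independent candidates $D=C^*=C$, but a geometrically ergodic chain can have $D=1$ and $C^*=\infty$. The two lower bounds are easy, and the substance of the result is that there is no third obstruction.

Earlier work on exact sampling from a chain mainly concerns a single draw, obtained by regeneration (Asmussen et al., 1992; Flegal & Herbei, 2012) or by a stopping rule that returns the current state (Aldous et al., 1997). Schuster & Klebanov (2021) use dependent candidates for weighted averages rather than samples. Closest to this paper is the soft local time method of Popov & Teixeira (2015), which compares the points visited by a chain with a Poisson process when transition densities exist. De Bernardini et al. (2018) refine it to compare a run with an independent sample in total variation, for compact spaces and Hölder transition densities uniformly close to the stationary density. These papers do not determine the best rate for a general chain.

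We use soft local times in Lemma A4, and a selection argument of the kind due to Strassen (1965) and Artstein (1983) in Lemma A2. The main new step, Lemma A5, combines the two with an arbitrarily small loss of rate.

Section 2 defines $D$ and $H$, and § 3 gives the main theorems. Section 4 decides when the cost is finite, § 5 evaluates it for standard samplers, and § 6 describes the limits of the results. The constructions are in the Appendix.

## 2. Selection from dependent candidates

We make one assumption throughout.

*Assumption 1.* The sequence $S_1,S_2,\ldots$ is a positive Harris recurrent Markov chain on a standard Borel space, with kernel $P$, invariant law $\pi$ and any initial distribution. The candidate $X_i$ is a fixed measurable function of $S_i$, with values in a standard Borel space $\mathscr X$.

Let $G$ be the stationary law of $X_i$, and let $F$ be any probability measure on $\mathscr X$. Write $F(u)=\int u\,dF$, let $F^k$ denote product measure, and define $C$ as in § 1.

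A *rule* observes the chain and auxiliary uniform variates. At finite stopping times $N_1\le N_2\le\cdots$ it returns values $\tilde Y_1,\tilde Y_2,\ldots$. Each is a candidate already generated, and no index is used twice. The rule has *cost* at most $c$ if $\limsup N_m/m\le c$ almost surely. It is *exact* if its outputs are independent with law $F$. Rules may depend on $P$ and $F$.

The first obstruction is that some candidates cannot occur together in an independent sample. For a set $I$ of $k$ indices, take the Lebesgue decomposition, relative to $F^k$, of the stationary law of $X_I=(X_i:i\in I)$. There are countably many such $I$, so all these laws are absolutely continuous outside a single $F^k$-null set $\mathscr N_k$. Enlarge $\mathscr N_1$ so that the same holds for the law of each $X_i$ under the given initial distribution.

Call a tuple *admissible* if none of its subtuples, in any order, lies in the corresponding $\mathscr N_k$. Subtuples of an admissible tuple are admissible, and an independent sample from $F$ is admissible almost surely. For the stationary chain, the choice of null sets affects admissibility only with probability zero.

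For bounded measurable $u\ge0$, put

$$M_n(u)=\max\Big\{\sum_{i\in I}u(X_i): I\subset\{1,\ldots,n\},\ X_I\text{ admissible}\Big\}.$$

This is subadditive over consecutive stretches of the run. By the subadditive ergodic theorem (Kingman, 1968), $M_n(u)/n$ converges almost surely and in mean to a constant $\Lambda(u)$. The limit is the same for every initial distribution, as noted in the Appendix. Define

$$D=\sup_{u:\,F(u)>0}\frac{F(u)}{\Lambda(u)}.\tag{1}$$

Since $\Lambda(u)\le G(u)$, we have $D\ge C\ge1$. If the stationary law of every $X_I$ has a density relative to $G^{|I|}$, only entries in $\mathscr N_1$ are excluded, and $D=C$.

The second obstruction is that the run must reach rare sets as soon as the sample does. Let $V_A=\min\{i\ge1:X_i\in A\}$, and define

$$\tau(A)=\min\{n:\mathrm{pr}_\pi(V_A>n)\le e^{-1}\},\qquad H=\lim_{\delta\downarrow0}\ \sup_{0<F(A)\le\delta}F(A)\tau(A),\tag{2}$$

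an empty supremum being zero. When $F=G$ and $A$ runs through upper tails, $F(A)\tau(A)$ tends to the reciprocal of the extremal index, if this exists (Leadbetter, 1983). Thus $H$ measures the worst clustering over all rare sets.

Call $\{A_n\}$ a *rare sequence* if $A_n\cap\mathscr N_1=\emptyset$ and $0<F(A_n)\to0$. Deleting $\mathscr N_1$ from $A$ preserves $F(A)$ and cannot decrease $\tau(A)$. Hence, if $H>0$, it is the limit of $F(A_n)\tau(A_n)$ along some rare sequence.

## 3. The least cost

**Theorem 1.** *Let Assumption 1 hold and put $C^*=\max(D,H)$.*

(i) *If $C^*<\infty$, there is an exact rule with $N_m/m\to C^*$ almost surely.*

(ii) *Let $c<\infty$. For each $m$, let $m$ distinct indices be chosen in any way, possibly using the whole run. Suppose that, as $m\to\infty$, the probability that they are all at most $cm$ tends to one, and the total variation distance between $F^m$ and the law of the chosen candidates tends to zero. Then $c\ge C^*$.*

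Part (ii) covers any rule whose output differs only finitely often from an independent sample from $F$: discard the first $\lfloor m^{1/2}\rfloor$ outputs and keep the next $m$. Allowing finitely many errors therefore saves nothing. The weaker standard is different.

**Theorem 2.** *Under Assumption 1, consider rules whose output can be coupled with independent $Y_i\sim F$ so that $\mathrm{pr}(\tilde Y_i\ne Y_i)\to0$. None has cost less than $D$. If $D<\infty$, one of them has cost $D$.*

*Proof of the lower bounds.* In Theorem 1(ii), fix a bounded $u\ge0$ and $\varepsilon>0$. With probability tending to one the chosen tuple is admissible and the sum of $u$ over it exceeds $m\{F(u)-\varepsilon\}$, because this is true under $F^m$. With probability tending to one the sum is then at most $M_{\lfloor cm\rfloor}(u)$. Hence $F(u)\le c\Lambda(u)$, and $c\ge D$. The same argument gives the lower bound in Theorem 2, after deletion of the $o_p(m)$ erroneous outputs among the first $m$.

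In Theorem 1(ii) we now know that $C<\infty$. Suppose that $H>c'>c$. Take a rare sequence with $F(A_n)\tau(A_n)\ge c'$, and put $m_n=\lfloor\tau(A_n)/c\rfloor\to\infty$. By Lemma A1, the first $cm_n$ candidates all miss $A_n$ with probability at least $e^{-1}+o(1)$. An independent sample of size $m_n$ misses $A_n$ with probability at most $e^{-c'/c}+o(1)$. This contradicts convergence in total variation. □

The upper bounds are proved in the Appendix, along the following lines. Regeneration supplies independent tours of the chain. If $c>D$, we can keep an admissible part of each tour so that the retained points have mean measure $F/c$ per step. These points are still dependent within a tour. Where their joint density is bounded, pooling many tours and discarding a small fraction of the points removes the dependence.

This leaves a small subset of $\mathscr X$ undersupplied. If $c>H$, that set can be supplied by taking at most one point from each tour that visits it. Diverting those tours, however, creates a shortage on a second set, and supplying the second creates a third. We therefore construct $J$ schemes whose shortages lie on disjoint sets, and give each scheme a fraction $1/J$ of the tours. The loss at every point of $\mathscr X$ is then at most a fraction $1/J$.

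The result is a procedure that selects $m$ candidates from about $C^*m$ steps and reports failure with probability at most $m^{-2}$ for large $m$. Its output has a subprobability law $\nu_m\le F^m$. A slower exact rule, provided by Lemma A3(c), repairs the failures.

**Algorithm 1** (*Exact selection in batches*). For $m=1,2,\ldots$, perform the following steps on fresh stretches of the run.

*Step* 1. Attempt to select $m$ candidates by the procedure with output law $\nu_m$.

*Step* 2. If the attempt succeeds, return these candidates and end the batch.

*Step* 3. Otherwise use the slower rule to draw $Z\sim F^m$. Return $Z$ with probability $1-(d\nu_m/dF^m)(Z)$, and repeat this step if it is not returned.

Each batch has law $\nu_m+(F^m-\nu_m)=F^m$, and almost surely only finitely many batches reach Step 3.

## 4. Finiteness of the cost

Now let $X_i=S_i$ and $F=\pi$. The conductance of the chain is

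$$\Phi=\inf_{0<\pi(A)\le1/2}\mathrm{pr}_\pi(S_2\notin A\mid S_1\in A).$$

Let $L=I-(P+P^*)/2$ act on the mean-zero functions in $L^2(\pi)$. Write $\gamma$ and $\gamma_{\rm e}$ for the infima of its spectrum and its essential spectrum. Cheeger's inequality (Lawler & Sokal, 1988), applied to $(P+P^*)/2$, gives $\Phi^2/8\le\gamma\le2\Phi$. Ergodicity implies that $L$ has trivial kernel. The conditions $\Phi>0$, $\gamma>0$ and $\gamma_{\rm e}>0$ are therefore equivalent.

**Theorem 3.** *Let Assumption 1 hold with $X_i=S_i$ and $F=\pi$. An exact rule of finite cost exists if and only if $\Phi>0$. In that case $H\le1/\gamma_{\rm e}$.*

*Proof.* If such a rule exists, then $H<\infty$ by Theorem 1(ii). Lemma A3(c) gives a constant $B$ with $\pi(A)\tau(A)\le B$ whenever $\pi(A)>0$. A run that visits $A$ either starts there or enters it, so

$$1-e^{-1}\le\pi(A)+\tau(A)\,\mathrm{pr}_\pi(S_1\notin A,\ S_2\in A).$$

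The stationary flows into and out of $A$ are equal. Hence $\Phi\ge(1/2-e^{-1})/B>0$.

Conversely, let $\gamma>0$. We use a standard variational bound for hitting times (Aldous & Fill, 2002). Put $\psi(s)=E\{\min(V_A-1,n)\mid S_1=s\}$. Then $\psi=0$ on $A$ and $\psi-P\psi\le1$, so $\langle\psi,(I-P)\psi\rangle\le\pi(\psi)$. With $v_A=\{1_A-\pi(A)\}/\pi(A)^{1/2}$, the Cauchy–Schwarz inequality gives

$$\pi(A)\pi(\psi)^2=\langle\psi,v_A\rangle^2\le\pi(\psi)\langle v_A,L^{-1}v_A\rangle.$$

Letting $n\to\infty$ yields $\pi(A)E_\pi(V_A-1)\le\langle v_A,L^{-1}v_A\rangle$.

Along a rare sequence, $\|v_A\|\le1$ and $v_A\to0$ weakly. For $a<\gamma_{\rm e}$ the spectral projection of $L$ on $[0,a]$ has finite rank, so $\limsup\langle v_A,L^{-1}v_A\rangle\le1/\gamma_{\rm e}$. Lemma A1 and Fatou's lemma give $\liminf E_\pi(V_A)/\tau(A)\ge1$. Thus $H\le1/\gamma_{\rm e}$, and Lemma A3(c) supplies an exact rule of finite cost. □

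For reversible chains, $\gamma>0$ is the variance bounding property of Roberts & Rosenthal (2008). If $P$ is also a positive operator, as for random-scan Gibbs samplers, it is equivalent to geometric ergodicity. Such a sampler is therefore geometrically ergodic precisely when a positive fraction of its output can be arranged into an independent sample from $\pi$.

## 5. Examples

Table 1 collects the costs derived below.

Table 1. *Least number of steps per draw when the error probability tends to zero, $D$, and when the output is exact, $C^*$*

| Candidates | Target | $D$ | $C^*$ |
|---|---|---|---|
| Independent | Any | $C$ | $C$ |
| Systematic-scan Gibbs, full sweeps | Nonsingular normal | $1$ | $1$ |
| Random-scan Gibbs, single updates | Nonsingular normal on $\mathbb R^d$ | $d\sum_{j\le d}j^{-1}$ | $d\sum_{j\le d}j^{-1}$ |
| Metropolis, spherical normal increments | Standard normal | $1/\alpha_*$ | $1/\alpha_*$ |
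| Metropolis, increments $\pm1$ | Geometric with ratio $\rho$ | $1$ | $2/(1-\rho)^2$ |
| Countdown chain | Stationary law | $1$ | $\infty$ |

*Independent candidates.* Here $D=C$, and $\tau(A)\le1+1/G(A)$ gives $H\le C$.

*Gibbs samplers.* Let $F$ be a nonsingular normal law on $\mathbb R^d$. After any fixed sequence of updates that includes every coordinate, the initial and final stationary states have a nonsingular joint normal law. Their canonical correlations are less than one, so the corresponding operator is Hilbert–Schmidt. For the systematic scan this gives $\gamma_{\rm e}=1$. There is a transition density, so $D=1$ and hence $C^*=1$.

For the uniform random scan, we may take the admissible tuples to be those in which no two states share a coordinate value. Indeed, sharing has probability zero under $F^2$. Without sharing, and given the scan, the tuple is a subvector of the initial coordinates and the successive updates, which have a joint Lebesgue density.

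A largest admissible set is obtained greedily, by waiting after each chosen state until every coordinate has been updated. The mean wait is $\ell=d\sum_{j\le d}j^{-1}$, so $\Lambda(1)=1/\ell$. The chosen times depend only on the scan, and each update preserves $F$. Hence $\Lambda(u)\ge F(u)/\ell$ for every $u$, and $D=\ell$.

In the expansion of $P^n$ over scans, the terms that omit a coordinate have total weight at most $d(1-1/d)^n$, and the other terms are compact. The essential spectral radius of the self-adjoint operator $P$ is therefore at most $1-1/d$. Theorem 3 gives $H\le d\le\ell$, so $C^*=\ell$ whatever the correlations.

*Random walk Metropolis.* Let $F=N_d(0,I)$, and let the increments have the $N_d(0,\sigma^2I)$ density $q$. Write $\alpha(x)$ for the acceptance probability from $x$, and $\alpha_*=\inf_x\alpha(x)$. Arguing as above, a tuple of states is admissible when its entries are distinct. Thus $\Lambda(u)=F(\alpha u)$ and, as $\alpha$ is continuous, $D=1/\alpha_*$.

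The accepted part of $P$ is unitarily equivalent to the operator on $L^2(dx)$ with symmetric kernel

$$q(y-x)\exp\{-\big|\|x\|^2-\|y\|^2\big|/4\}.$$

Its restriction to $\|x\|\le R$ is Hilbert–Schmidt. Its integral over $y$ is at most one and tends to zero as $\|x\|\to\infty$. By Schur's test the operator is therefore compact. Hence $\gamma_{\rm e}\ge\alpha_*$ and $C^*=1/\alpha_*$. Finally, $\alpha(0)=(1+\sigma^2)^{-d/2}$, and considering increments $z$ with $x^{\rm T}z\le0$ shows that $\alpha(x)\ge\alpha(0)/2$. Thus $C^*$ stays bounded in the dimension when $\sigma^2$ is proportional to $1/d$.

*Geometric target.* Let $F(\{x\})=(1-\rho)\rho^x$ for $x=0,1,\ldots$, and use Metropolis proposals $x\pm1$ with equal probabilities. Every tuple is admissible, so $D=1$. Excursions from zero have mean length $1/(1-\rho)$. By the gambler's ruin formula, each reaches $k$ with probability $(1-\rho)/\{2(\rho^{-k}-1)\}$. For rare sets $A$ with least element $k$, Lemma A1 then gives $\tau(A)\sim2\rho^{-k}/(1-\rho)^2$. Also $F(A)\le\rho^k$, with equality for upper tails. Hence $C^*=H=2/(1-\rho)^2$.

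*Countdown chain.* From $x>1$ move to $x-1$. From 1 move to $2^j$, for $j\ge0$, with probability proportional to $\exp(-2^j)$. The chain is aperiodic and its return time to 1 has an exponential moment, so it is geometrically ergodic. Again $D=1$. The set $\{2^{j-1}+1,\ldots,2^j\}$ has conditional exit probability $2^{1-j}$, so $\Phi=0$ and $C^*=\infty$.

## 6. Discussion

The constant $C^*$ measures the independent content of a long run, and it can be very different from an autocorrelation time. The Gibbs samplers of § 5 may mix arbitrarily slowly without any change in $C^*$, whereas the countdown chain converges geometrically and has no exact rule of finite cost.

The theorems concern a fixed chain as the sample size grows, and they give no uniform bound on the run length needed to approach the limit. They also ignore the work of making the selection. Our rules use the transition law, and Lemma A2 proves existence without giving a formula, so the results are benchmarks for practical methods. For independent candidates, Caffo et al. (2002) showed that the supremum can be learned during the run. We have not determined for which dependent candidates an optimal rule can be learned in the same way.

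## Appendix

### *Technical details*

We use the splitting construction for Harris chains (Asmussen, 2003, § VII.3). It provides almost surely finite times $R_0<R_1<\cdots$ with the following properties. The *cycles* $(S_i:R_{k-1}\le i<R_k)$, $k\ge1$, form a stationary one-dependent sequence whose law does not depend on the initial distribution. A cycle has mean length $\mu<\infty$, and its expected number of candidates in $A$ is $\mu G(A)$. Each $R_k$ can be recognised when it occurs, from the path and auxiliary coin tosses, as in Mykland et al. (1995).

In particular $R_k/k\to\mu$ almost surely. The limit of $M_n(u)/n$ is unaffected by the segment before $R_0$, so it is the same for every initial distribution. Suppose also that a procedure stops after reading a random number of cycles, and that one further cycle is discarded. By conditioning on that number, we see that the remaining cycles have the original law and are independent of all that the procedure has read. This is what we mean by a fresh stretch of the run.

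For an even integer $b$, discard every $b$th cycle, and call the candidates in each intervening group of $b-1$ cycles a *tour*. Tours are independent and identically distributed. Let $T$ be a tour, with law $Q$ and length $|T|$, and let $h(A)$ be the probability that it visits $A$. The *mean measure* of a random tuple assigns to $A$ the expected number of its entries in $A$.

Exponential limits of the following kind are classical (Cogburn, 1985; Rootzén, 1988). We give a proof because we also need the comparison with $h$.

**Lemma A1.** *Let $C<\infty$ and let $\{A_n\}$ be a rare sequence. Then $V_{A_n}/\tau(A_n)$ converges in law to a standard exponential variable, under both $\pi$ and the given initial distribution. For every even $b$,*

$$\liminf_n\frac{h(A_n)\tau(A_n)}{b\mu}\ge1-6/b.$$

*Proof.* Write $\tau_n=\tau(A_n)$. By the choice of $\mathscr N_1$ and because $C<\infty$, we have $0<G(A_n)\to0$. Hence $h(A_n)\to0$, and $\tau_n$ is finite and tends to infinity. Also

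$$e^{-1}-G(A_n)\le\mathrm{pr}_\pi(V_{A_n}>\tau_n)\le e^{-1}.\tag{A1}$$

Under either start, $\mathrm{pr}(X_i\in A_n)\to0$ for each $i$, so $\mathrm{pr}(V_{A_n}<R_0)\to0$.

Let $p_n$ be the probability that one cycle visits $A_n$. A tour contains $b/2$ independent cycles, so $1-h(A_n)\le(1-p_n)^{b/2}$. Thus $p_n\le\{2/b+o(1)\}h(A_n)$.

Given any subsequence, pass to a further one along which $h(A_n)\tau_n/(b\mu)\to x_b\in[0,\infty]$ for every even $b$. For fixed $t>0$, the number of tours completed by time $t\tau_n$ is $\{1+o_p(1)\}t\tau_n/(b\mu)$. Independence of the tours gives

$$\limsup\mathrm{pr}(V_{A_n}>t\tau_n)\le e^{-tx_b},$$

so $x_b\le1$ by (A1). Independence and a union bound over the discarded cycles give

$$\liminf\mathrm{pr}(V_{A_n}>t\tau_n)\ge e^{-tx_b}-2tx_b/b.$$

With $t=1$ and (A1), this yields $e^{1-x_b}\le1+2e/b$, and so $x_b\ge1-6/b$. Letting $b\to\infty$ in the last two displays gives the exponential limit. □

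**Lemma A2.** *Let $\mathscr I(T)$ be a nonempty family of sets of positions in $T$, depending measurably on $T$ and closed under taking subsets. Let $\phi$ be a finite measure on $\mathscr X$ such that*

$$\phi(u)\le E\max_{I\in\mathscr I(T)}\sum_{i\in I}u(T_i)\tag{A2}$$

*for all bounded $u\ge0$. Then there is a randomised choice of $I\in\mathscr I(T)$ for which $T_I$ has mean measure $\phi$.*

*Proof.* A randomised choice is a function $a(T,I)\ge0$ that vanishes for $I\notin\mathscr I(T)$ and satisfies $\sum_Ia(T,I)=1$. These functions form a convex, weak-star compact subset of $L^\infty$ of the product of $Q$ and counting measure.

Let $\lambda=G+\phi$, and map $a$ to the density in $L^1(\lambda)$ of the resulting mean measure. For $u\in L^\infty(\lambda)$, consider the functional

$$a\mapsto E\sum_Ia(T,I)\sum_{i\in I}u(T_i).$$

Its truncation to $|T|\le k$ is weak-star continuous, and the truncation error is at most $\|u\|_\infty E(|T|;|T|>k)$ uniformly in $a$. The functional is therefore continuous, and the attainable densities form a convex, weakly compact set.

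If this set omitted the density of $\phi$, the Hahn–Banach theorem would give a bounded $u$ with $\phi(u)>E\max_I\sum_{i\in I}u(T_i)$. As $\mathscr I(T)$ is closed under subsets, the maximum is unchanged when $u$ is replaced by $u_+$. This contradicts (A2). □

**Lemma A3.** *Fix $c<\infty$ and put $\kappa=b\mu/c$. The following hold for all sufficiently large even $b$.*

(a) *If $c>D$, a tour has a random subtuple $T'$ with mean measure $\kappa F$, whose law on each $\mathscr X^k$ has a density relative to $F^k$.*

(b) *If $C<\infty$ and $c>H$, there is $\delta>0$ with this property: whenever $F(A)\le\delta$, at most one entry can be chosen from a tour so that the mean measure is $\kappa F|_A$.*

(c) *Under the conditions of* (b), *at most one entry can be chosen from a tour so that the mean measure is $\kappa_0F$, for some $\kappa_0>0$. There is then an exact rule of finite cost, and $F(A)\tau(A)$ is bounded over all $A$ with $F(A)>0$.*

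*Proof.* (a) Let $M_T(u)$ be the largest sum of $u$ over an admissible subtuple of $T$. Divide the first $n(b-1)$ cycles into $n$ consecutive groups, each distributed as $T$. Subadditivity and Fatou's lemma, as $n\to\infty$, give

$$E\{M_T(u)\}\ge(b-1)\mu\Lambda(u)\ge(b-1)\mu F(u)/D.$$

The right side is at least $\kappa F(u)$ once $(1-1/b)c\ge D$. Apply Lemma A2 to the admissible subtuples. If $E_0\subset\mathscr X^k$ is $F^k$-null, then almost surely no admissible $X_I$ in the stationary run lies in $E_0$. The same is therefore true within a tour, so $T'$ has the required densities.

(b) Take $b$ with $(1-6/b)c>H$. For some $\delta>0$,

$$h(A)\ge\kappa F(A)\quad\text{whenever }F(A)\le\delta.\tag{A3}$$

Otherwise there would be a rare sequence violating this inequality, and Lemma A1 would give $\liminf F(A_n)\tau(A_n)\ge(1-6/b)c>H$. If $F(A)\le\delta$ and $u\ge0$, then

$$E\max_iu(T_i)\ge\int_0^\infty h(A\cap\{u>s\})\,ds\ge\kappa\int_Au\,dF.$$

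Apply Lemma A2 to the sets of at most one position.

(c) If $F(A)>\delta$, then $E(|T|;T\text{ visits }A)\ge(b-1)\mu\delta/C$. As $|T|$ is integrable, $h(A)$ is bounded away from zero over such sets. Together with (A3), this gives $h(A)\ge\kappa_0F(A)$ for all $A$ and some $\kappa_0\in(0,1]$. The argument for (b) now provides the choice. Applying it to successive tours gives an exact rule of cost $b\mu/\kappa_0$.

Finally, $n=\lceil2/\{\kappa_0F(A)\}\rceil$ tours all miss $A$ with probability at most $e^{-2}$. Choose an integer $B$ with $\mathrm{pr}_\pi(\sup_nR_{nb}/n>B)\le e^{-1}-e^{-2}$. Then $\tau(A)\le Bn\le3B/\{\kappa_0F(A)\}$. □

Let $\tilde Q$ be a finite measure on finite tuples and $\phi$ a finite measure on $\mathscr X$. Write $\tilde Q\succeq\phi$ if a Poisson process of tuples with intensity $t\tilde Q$ can be coupled with a Poisson process of points with intensity $t\phi$ so that the points, counted with multiplicity, are among the entries of the tuples, except with probability $O(t^{-3})$ as $t\to\infty$.

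By superposition and thinning, the relation is preserved by finite positive linear combinations, by increasing $\tilde Q$ and by decreasing $\phi$. By the marking theorem, it holds for $\tilde Q$ if it holds after each tuple is replaced by a random subtuple.

**Lemma A4.** *Let $\tilde Q$ be a measure on $\mathscr X^k$ with density at most $K$ relative to $F^k$, and let $q_1,\ldots,q_k$ be its one-dimensional marginal densities. For every $\eta>0$, $\tilde Q\succeq\sum_j(q_j-\eta)_+F$.*

*Proof.* We use the following construction of Popov & Teixeira (2015, § 4). Let $\Pi$ be a Poisson process on $\mathscr X\times(0,\infty)$ with intensity $F(dy)\,ds$, and let $r_1,\ldots,r_n$ be probability densities relative to $F$. Successively take $\xi_i$ to be the least number for which $i$ points of $\Pi$ lie on or under the graph of $\sum_{l\le i}\xi_lr_l$, and let $Z_i$ be the location of the new point. Then all the $\xi_i$ and $Z_i$ are independent, $\xi_i$ is standard exponential, and $Z_i$ has density $r_i$. Given these variables, the points above the final graph form a Poisson process with the original intensity.

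Assume that $\tilde Q\ne0$. Let $\rho_j\le K$ be the density of its first $j$ coordinates, with $\rho_0$ its total mass, and put $r_j(y\mid z)=\rho_j(z,y)/\rho_{j-1}(z)$. Take independent copies $\Pi_1,\ldots,\Pi_k$ of $\Pi$, and an independent Poisson number $n$ with mean $t\rho_0$.

We build $n$ tuples one coordinate at a time. If $z_i$ denotes the first $j-1$ coordinates of the $i$th tuple, generate all the $j$th coordinates from $\Pi_j$, using the densities $r_j(\cdot\mid z_i)$. The completed tuples form a Poisson process with intensity $t\tilde Q$. Their $j$th coordinates are the locations of the points of $\Pi_j$ on or under the graph of

$$W_j(y)=\sum_{i=1}^n\xi_{ij}r_j(y\mid z_i).$$

Choose $\zeta>0$ so that $KF^{j-1}(0<\rho_{j-1}<\zeta)\le\eta/2$ for every $j$. Retain in $W_j(y)$ only the terms with $\rho_{j-1}(z_i)\ge\zeta$. For almost every $y$, the result is a compound Poisson variable with nonnegative jumps, mean at least $t\{q_j(y)-\eta/2\}$ and variance at most $2tK^2/\zeta$. Such a variable, with variance $v$, falls $a$ below its mean with probability at most $\exp\{-a^2/(2v)\}$. This follows from Chernoff's bound and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

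The probability that $\Pi_j$ has a point above $W_j$ but below $t(q_j-\eta)$ is therefore at most

$$E\int\{t(q_j-\eta)-W_j\}_+\,dF\le tK\exp\{-t\eta^2\zeta/(16K^2)\}.$$

The locations of the points of $\Pi_j$ below $t(q_j-\eta)_+$ form Poisson processes that are independent over $j$. Their superposition is the required process. □

**Lemma A5.** *Let $c>C^*$, and take $b$ and $\kappa$ as in Lemma A3. Then $Q\succeq\kappa'F$ for every $\kappa'\in(0,\kappa)$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and a positive integer $J$. Let $T'$ be as in Lemma A3(a), with density $r$. For an integer $K$, call the pair $(T,T')$ *regular* if $|T'|\le K$ and $r(T')\le K$.

For $A\subset\mathscr X$, restrict the law of $T'$ to the event that the pair is regular and $T$ misses $A$. Let $\iota_A$ be the density, relative to $F$, of the mean measure of this restricted law. Then $\iota_A\le\kappa$ and

$$F(\kappa-\iota_A)\le E(|T|;\ \text{the pair is not regular or }T\text{ visits }A).\tag{A4}$$

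The restricted law has density at most $K$ on each of $\mathscr X,\ldots,\mathscr X^K$. Applying Lemma A4 to each, with $\eta=\varepsilon\kappa/K^2$, gives

$$Q|_{\{T\text{ misses }A\}}\succeq(\iota_A-\varepsilon\kappa)_+F.\tag{A5}$$

Define increasing sets by $A_0=\emptyset$ and

$$A_{j+1}=A_j\cup\{x\notin\mathscr N_1:\iota_{A_j}(x)<(1-\varepsilon)\kappa\}\qquad(j=0,\ldots,J-1).$$

We claim that $F(A_j)\to0$ as $K\to\infty$, for each $j\le J$. This is trivial for $j=0$. If it holds for $j$, then $G(A_j)\to0$ because $A_j$ avoids $\mathscr N_1$, and so $h(A_j)\to0$. The probability that the pair is not regular also tends to zero. As $|T|$ is integrable, the right side of (A4) with $A=A_j$ tends to zero. Markov's inequality gives

$$F(A_{j+1}\setminus A_j)\le F(\kappa-\iota_{A_j})/(\varepsilon\kappa)\to0,$$

which proves the claim. Fix $K$ so that $F(A_J)\le\delta$, with $\delta$ from Lemma A3(b).

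For each $j<J$, Lemma A3(b) chooses at most one entry from each tour, with mean measure $\kappa F|_{A_j}$. Only tours that visit $A_j$ contribute. Entries chosen in this way from a Poisson process of tours again form a Poisson process, so

$$Q|_{\{T\text{ visits }A_j\}}\succeq\kappa F|_{A_j}.$$

By (A5), the other tours supply $(1-2\varepsilon)\kappa F$ outside $A_{j+1}$. Adding the two relations gives

$$Q\succeq(1-2\varepsilon)\kappa\,(1-1_{A_{j+1}\setminus A_j})F.$$

The sets $A_{j+1}\setminus A_j$ are disjoint. Averaging over $j=0,\ldots,J-1$ therefore yields

$$Q\succeq(1-2\varepsilon)(1-1/J)\kappa F,$$

and $\varepsilon$ and $J$ are arbitrary. □

*Proof of Theorem* 1(i). Fix $c_1>c>C^*$, and take $b$ and $\kappa=b\mu/c$ as above. Choose $\kappa'<\kappa$ and $\varepsilon>0$ with $(1+\varepsilon)^2b\mu/\kappa'<c_1$. Apply the coupling in Lemma A5 with $t=(1+\varepsilon)m/\kappa'$.

Put the tours in random order and extend them by independent tours to an infinite sequence. Do the same for the points, obtaining independent $Y_1,Y_2,\ldots\sim F$. Declare success if the points of the Poisson process are among the entries of its tours, there are at least $m$ points, and there are at most $(1+\varepsilon)t$ tours. Failure has probability $O(m^{-3})$.

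On success, $Y_1,\ldots,Y_m$ occupy distinct positions within the first $\lfloor c_1m/\mu\rfloor$ cycles. The conditional law of these positions, or of failure, given the tours in those cycles defines a randomised selection procedure. Its output law satisfies

$$\nu_m(\cdot)=\mathrm{pr}\{\text{success},\ (Y_1,\ldots,Y_m)\in\cdot\}\le F^m(\cdot).$$

Let $c_1$ decrease to $C^*$ sufficiently slowly with $m$. We obtain procedures that use a deterministic number $n_m\sim C^*m/\mu$ of cycles and fail with probability at most $m^{-2}$ for all large $m$.

Run Algorithm 1 with these procedures and the rule of Lemma A3(c), discarding one cycle between successive stages. Step 3, if reached, ends almost surely and has output law proportional to $F^m-\nu_m$. The batches are thus independent with laws $F^m$, and the rule is exact.

By the Borel–Cantelli lemma, Step 3 uses finitely many cycles in all. The first $m$ batches return $m(m+1)/2$ values and use $\{1+o(1)\}C^*m^2/(2\mu)$ cycles. As $R_k/k\to\mu$ and the last batch is a vanishing fraction of the total, the number of steps per output tends to $C^*$ almost surely. □

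*Proof of the upper bound in Theorem* 2. Fix $c>D$ and a small $\varepsilon>0$. Relations (A4) and (A5) use only Lemma A3(a). With $A=\emptyset$ and $K$ large, they give $Q\succeq\phi$ for some $\phi\le\kappa F$ of mass at least $(1-2\varepsilon)\kappa$.

Take $t=(1+\varepsilon)m/\kappa$, and add an independent Poisson process of intensity $t(\kappa F-\phi)$ to the points in this coupling. Ordering as in the previous proof gives an independent sample of size $m$ from $F$. Except with probability $O(m^{-3})$, all but $3\varepsilon m$ of its members occupy distinct positions in the first $(1+\varepsilon)^2cm/\mu$ cycles. Generate the sample and these positions from their conditional law given those cycles. Return the sample in random order, replacing each unmatched member by the first candidate of an additional cycle.

Let $c\downarrow D$ and $\varepsilon\downarrow0$ so slowly with $m$ that the exceptional probability is eventually at most $m^{-2}$. Run the batches on fresh stretches of the chain, so that their ideal samples are independent. For large $m$, each output in batch $m$ is erroneous with probability at most $3\varepsilon+m^{-2}$, which tends to zero. By the Borel–Cantelli lemma, the batch almost surely uses $\{D+o(1)\}m/\mu$ cycles. The cost is therefore $D$. □

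## References

Aldous, D. & Fill, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

Aldous, D., Lovász, L. & Winkler, P. (1997). Mixing times for uniformly ergodic Markov chains. *Stoch. Proces. Applic.* **71**, 165–85.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* **46**, 313–24.

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. New York: Springer.

Asmussen, S., Glynn, P. W. & Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comp. Simul.* **2**, 130–57.

Caffo, B. S., Booth, J. G. & Davison, A. C. (2002). Empirical supremum rejection sampling. *Biometrika* **89**, 745–54.

Cogburn, R. (1985). On the distribution of first passage and return times for small sets. *Ann. Prob.* **13**, 1219–23.

de Bernardini, D. F., Gallesco, C. & Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stoch. Proces. Applic.* **128**, 3221–52.

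Flegal, J. M. & Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Statist.* **6**, 10–37.

Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. R. Statist. Soc.* B **30**, 499–510.

Lawler, G. F. & Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Trans. Am. Math. Soc.* **309**, 557–80.

Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. *Z. Wahr. verw. Geb.* **65**, 291–306.

Letac, G. (1975). On building random variables of a given distribution. *Ann. Prob.* **3**, 298–306.

Mykland, P., Tierney, L. & Yu, B. (1995). Regeneration in Markov chain samplers. *J. Am. Statist. Assoc.* **90**, 233–41.

Popov, S. & Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17**, 2545–93.

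Roberts, G. O. & Rosenthal, J. S. (2008). Variance bounding Markov chains. *Ann. Appl. Prob.* **18**, 1201–14.

Rootzén, H. (1988). Maxima and exceedances of stationary Markov chains. *Adv. Appl. Prob.* **20**, 371–90.

Schuster, I. & Klebanov, I. (2021). Markov chain importance sampling—a highly efficient estimator for MCMC. *J. Comp. Graph. Statist.* **30**, 260–8.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–39.
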